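# How Many Tasks Must Be Pooled at Once? The Worst-Case Spectrum of Covariate-Overlap Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-overlap regularization pools task-specific coefficients two at a time, with a strength set by the tasks' second-moment matrices. We ask how much pooling this guarantees when the matrices are arbitrary, and what changes if $k$ tasks are pooled at a time. We give an exact answer for every weighted collection of task groups: the worst case of each convex spectral statistic of the penalty is a maximum over finitely many orderings. When all groups of size $k$ are used in dimension $d$, one explicit list of hypergeometric tail probabilities is extremal for all these statistics. This yields formulas for the worst-case variance and linear minimax risk. Write $d=qk+r$ with $0\le r<k$. For $T$ tasks whose penalty is at most $\tau\le1$ noise units, the worst-case minimax risk in these units is $q+\Theta(r/T+\tau^{1/(r+1)})$. Pairs therefore guarantee only about a halving of the risk when $d\ge2$, and groups of size $d+1$ are the smallest that guarantee a vanishing risk. We also give rates under bounded heterogeneity, show that no prespecified sparse design retains the pooled variance, and prove a sharp local-to-global inequality for convex losses.

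## 1 Introduction

Multi-task learning must decide how much to share among tasks whose covariates have different distributions. Sui, Xu, Bai and Qu (2025) propose an appealing rule, COVER-MTL. It charges each pair of tasks the smallest total change in prediction needed to give them a common coefficient. For a fixed representation, they show that the variance of the estimator is determined by the eigenvalues of a matrix-weighted task Laplacian, and they compute these eigenvalues when all second moments are equal. They also define a pooling cost for larger groups and bound the pairwise cost by the all-task cost.

The method is intended for unequal second moments, and these are produced by a learned representation that the analyst does not control. It is therefore natural to ask: *what does the penalty guarantee for all second moments, and how many tasks must be pooled at once for the guarantee to be useful?*

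Existing statistical guarantees restrict the second moments. Duan and Wang (2023) and Li and Li (2026) assume uniform eigenvalue bounds, as does the end-to-end theory of Sui et al. Kim (2026) uses prediction-norm penalties around one center and weakens these bounds to a balancedness condition. When that condition fails, the guarantee reverts to the single-task rate. These papers use other measures of task similarity and do not vary the size of the pooled groups.

Related operators occur outside statistics. The overlap matrix is twice the parallel sum of Anderson and Duffin (1969), and Laplacians with general matrix weights are studied by Hansen (2021). Averages of local projections govern coordinate descent under linear constraints (Necoara, Nesterov and Glineur, 2017; Necoara and Takáč, 2018). There the rates depend on an instance-specific expected projection. Majorization of Laplacian spectra by degree data is classical for unweighted graphs (Bai, 2011; see also Lew, 2025). We know of no earlier result that controls the whole spectrum uniformly over the matrices attached to the vertices.

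We determine this worst case exactly. The proof rounds each eigenspace of the penalty to a random set of coordinates using a determinantal measure, the device behind volume sampling (Deshpande et al., 2006). A coupling theorem of Lyons (2003) joins these sets into one random ordering. Second moments with widely separated scales, as in layered least squares (Vavasis and Ye, 1996), then realize every ordering. The resulting bounds need no eigenvalue, balancedness or commutativity assumption.

Section 2 defines the pooling operator. Section 3 states the spectral theorem and its consequences, and Section 4 discusses limitations. Appendix A collects the tools and Appendix B contains the proofs.

## 2 Pooling Designs and the Overlap Spectrum

### 2.1 Preliminaries

Write $[T]=\{1,\dots,T\}$, $\|v\|_\Sigma^2=v^\top\Sigma v$ and $x_+=\max(x,0)$. Throughout, $2\le k\le T$ and $N=Td$. We work with a fixed common function $g$ and a fixed representation $z$ with values in $\mathbb R^d$.

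**Assumption 1 (Fixed-representation model).** For $t\in[T]$ and $i\in[n]$, with $n\ge d$,
$$Y_{ti}=g(X_{ti})+z(X_{ti})^\top\beta_t+\varepsilon_{ti}.$$
The covariates are fixed and the errors are independent $N(0,\sigma^2)$.

Let $\Sigma_t=n^{-1}\sum_i z(X_{ti})z(X_{ti})^\top$. A *geometry* is a tuple $\boldsymbol\Sigma=(\Sigma_1,\dots,\Sigma_T)$ of positive definite matrices. Singular matrices are discussed after Theorem 1. The pooling cost of a nonempty group $I\subseteq[T]$, introduced by Sui et al., is
$$\mathcal C_I(\beta)=\min_{a\in\mathbb R^d}\sum_{t\in I}\|\beta_t-a\|_{\Sigma_t}^2 .$$
A *design* is a family of weights $w_I\ge0$, and its penalty is $\sum_Iw_I\mathcal C_I$.

### 2.2 The Pooling Operator

Choose square matrices $B_t$ with $B_t^\top B_t=\Sigma_t$, and stack the vectors $\theta_t=B_t\beta_t$ into $\theta\in\mathbb R^N$. Each task owns $d$ coordinates of $\theta$. Let $E_I$ project onto the coordinates owned by $I$. Let $\Pi_I$ project orthogonally onto the column space of the $N\times d$ matrix with block $B_t$ for $t\in I$ and zero blocks elsewhere. Since $\mathcal C_I$ is a residual sum of squares,
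$$\sum_Iw_I\mathcal C_I(\beta)=\theta^\top A_w\theta,\qquad A_w=\sum_Iw_I(E_I-\Pi_I).$$
Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $A_w$. Let $\mu^\circ_1\le\dots\le\mu^\circ_{N-d}$ be those of its compression to the centered subspace $\{\theta:\sum_t\beta_t=0\}$. Neither list depends on the choice of the $B_t$.

Each $E_I-\Pi_I$ is a projection of rank $d(|I|-1)$, so
$$\operatorname{tr}A_w=d\sum_Iw_I(|I|-1).\tag{1}$$
Covariate heterogeneity thus leaves the total amount of pooling unchanged. It only redistributes that amount among directions, and our question is how uneven the result can be.

The *complete $k$-wise design* puts weight $\binom{T-1}{k-1}^{-1}$ on every group of size $k$. We write $A_k$ for its operator and set
$$\mathcal P_k(\beta)=\frac1k\binom Tk^{-1}\sum_{|I|=k}\mathcal C_I(\beta)=\frac1T\theta^\top A_k\theta .$$
The $k$-wise estimator minimizes
$$\frac1{2Tn}\sum_{t,i}\{Y_{ti}-g(X_{ti})-z(X_{ti})^\top\beta_t\}^2+2\lambda\,\mathcal P_k(\beta).\tag{2}$$
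With $k=2$ and the centering constraint, this is fixed-representation COVER-MTL. Without centering, its solution is $\widehat\theta=(I_N+4\lambda A_k)^{-1}y$. Here $y\sim N(\theta,\sigma^2I_N/n)$ is the sufficient statistic formed from the taskwise least-squares fits.

## 3 Theoretical Properties

We first identify the worst-case spectrum. We then apply it to variance, minimax risk and sparse designs, and finally consider general losses.

### 3.1 Exact Worst-Case Spectrum

An *ordering* is a sequence $\omega=(t_1,\dots,t_N)$ in which every task occurs $d$ times. Define
$$\nu_j(\omega)=\sum_{I\ni t_j}w_I\,\mathbf 1\big\{\#\{i<j:t_i\in I\}\ge d\big\}.$$
Thus each group leaves its first $d$ entries free and charges all later ones. For $m\in\{0,\dots,d\}^T$, write $m(I)=\sum_{t\in I}m_t$ and $|m|=m([T])$, and let
$$G(m)=\sum_Iw_I\{m(I)-d\}_+ .$$
If $m$ counts the occurrences of the tasks among $t_1,\dots,t_p$, then
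$$\nu_1(\omega)+\dots+\nu_p(\omega)=G(m).\tag{3}$$

**Theorem 1 (Worst-case spectrum of any design).** *Fix a design $w$, and let $\phi$ be continuous and convex on $[0,\infty)$.*

*(a) For every $p\in[N]$,*
$$\inf_{\boldsymbol\Sigma}\sum_{j\le p}\mu_j=\min_{|m|=p}G(m).$$

*(b) We have*
$$\sup_{\boldsymbol\Sigma}\sum_{j\le N}\phi(\mu_j)=\max_\omega\sum_{j\le N}\phi(\nu_j(\omega)).$$

*(c) If $\phi$ is also nonincreasing, then*
$$\sup_{\boldsymbol\Sigma}\sum_{j\le N-d}\phi(\mu^\circ_j)=\max_\omega\sum_{j\le N-d}\phi(\nu_j(\omega)).$$

*(d) For every $\omega$ there is a sequence of geometries along which, as multisets, $\mu\to\{\nu_j(\omega)\}_{j\le N}$ and $\mu^\circ\to\{\nu_j(\omega)\}_{j\le N-d}$.*

The theorem reduces a nonconvex optimization over $T$ noncommuting matrices to a finite problem. For nonincreasing $\phi$, the proof of the upper bounds uses only $\operatorname{rank}\Pi_I\le d$. If some $\Sigma_t$ are singular, then $\theta$ ranges over an invariant subspace of $A_w$. The upper bounds on variance and risk below therefore remain valid in that case.

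For the complete design, a single ordering is worst for every $\phi$. Let $H_i$ be the number of marked items in a uniformly random $(k-1)$-subset of $T-1$ items, of which $i$ are marked. Define the nondecreasing list
$$\nu^\star_{\ell T+i+1}=\Pr(\ell k+H_i\ge d),\qquad 0\le\ell<d,\quad 0\le i<T.\tag{4}$$

**Theorem 2 (Hypergeometric majorization).** *For every geometry, the eigenvalues of $A_k$ satisfy*
$$\sum_{j\le p}\mu_j\ge\sum_{j\le p}\nu_j^\star\qquad(p\in[N]),$$
*with equality at $p=N$. The list $\nu^\star$ equals $\nu(\omega)$ for the cyclic ordering $(1,\dots,T,1,\dots,T,\dots)$. This ordering attains the maxima in Theorem 1(b) and (c).*

To read (4), write
$$d=qk+r,\qquad 0\le r<k.$$
The list begins with $qT$ zeros. It continues with the $T$ values $\Pr(H_i\ge r)$, and all remaining entries equal one. For pairs and even $d$, half of the entries are zero and half are one. For pairs and $d=1$, the list is $0,\frac1{T-1},\frac2{T-1},\dots,1$.

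### 3.2 Fixed-Representation Variance

Let $V(\lambda;\boldsymbol\Sigma)$ be the variance term in the bias–variance identity of Sui et al. (2025, Theorem 1).

**Corollary 1 (Worst-case variance of COVER-MTL).** *With $k=2$ in (4), every $\lambda\ge0$ satisfies*
$$\sup_{\boldsymbol\Sigma}V(\lambda;\boldsymbol\Sigma)=\frac{\sigma^2}{nT}\sum_{j\le(T-1)d}\frac1{(1+4\lambda\nu_j^\star)^2}.$$
*For even $d$, this equals*
$$\frac{\sigma^2d}{2n}\left\{1+\frac{1-2/T}{(1+4\lambda)^2}\right\}.$$
*For $d=1$, it tends to $\sigma^2/\{n(1+4\lambda)\}$ as $T\to\infty$.*

With many tasks and large $\lambda$, pairwise pooling always removes about half of the variance, and for $d\ge2$ it cannot promise substantially more. Commuting second moments are much more favorable. The operator then splits into $d$ scalar problems, and the bound for $d=1$ applies to each.

### 3.3 Minimax Risk

We next ask whether another estimator could make better use of a small penalty. From now on we omit the centering constraint, so the common part of the coefficients is also estimated. For $\tau>0$, define
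$$R_k(\tau;\boldsymbol\Sigma)=\frac n{\sigma^2}\,\inf_{\widehat\beta}\ \sup_{\mathcal P_k(\beta)\le\tau\sigma^2/n}\ \mathbb E\,\frac1T\sum_t\|\widehat\beta_t-\beta_t\|_{\Sigma_t}^2,\qquad R_k(\tau)=\sup_{\boldsymbol\Sigma}R_k(\tau;\boldsymbol\Sigma).$$
The estimator may depend on $\boldsymbol\Sigma$, $\tau$ and $\sigma$. Define $R_k^{\rm lin}(\tau)$ in the same way using linear estimators. In these units, fitting the tasks separately has risk $d$.

**Theorem 3 (Minimax risk under arbitrary covariate heterogeneity).** *For every $\tau>0$,*
$$R_k^{\rm lin}(\tau)=\inf_{\eta>0}\Big\{\eta\tau+\frac1T\sum_{j\le N}\big(1-\sqrt{\eta\nu_j^\star}\big)_+^2\Big\},$$
$$q+\tfrac45\{R_k^{\rm lin}(\tau)-q\}\le R_k(\tau)\le R_k^{\rm lin}(\tau).$$
*For $\tau\le1$ and a constant $c_k>0$ depending only on $k$,*
$$c_k\Big(\frac rT+\tau^{1/(r+1)}\Big)\le R_k(\tau)-q\le\frac rT+2\tau^{1/(r+1)}.\tag{5}$$
*If $k>d$ and $\tau\le1$, estimator (2) with $4\lambda=\tau^{-d/(d+1)}$ has normalized maximum risk at most $d/T+(d+2)\tau^{1/(d+1)}$ for every geometry.*

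There is a threshold at $k=d+1$. For $k\le d$, the risk stays at least $\lfloor d/k\rfloor$, however many tasks are available and however small the penalty is. For $k>d$, it vanishes as $T\to\infty$ and $\tau\to0$. One choice of $\lambda$, made without seeing the geometry, then attains the optimal order.

The exponent $1/(d+1)$ is nonparametric, although the model is linear. It arises because $\nu_j^\star\asymp(j/T)^d$ for $d<j\le T$, which are the weights of a Sobolev ellipsoid. No fixed group size improves it. Equal second moments, in contrast, give the order $1/T+\tau$.

The geometries in Theorem 1(d) have extreme scales, but the same rates appear under much milder heterogeneity. For $\chi\ge1$, let $R_k(\tau,\chi)$ be the supremum of $R_k(\tau;\boldsymbol\Sigma)$ over geometries with $\Sigma\preceq\Sigma_t\preceq\chi\Sigma$ for all $t$ and some $\Sigma\succ0$.

**Theorem 4 (Bounded covariate heterogeneity).** *For $0<\tau\le1$ and $\chi\ge1$, up to constants depending only on $k$ and $d$,*
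$$R_k(\tau,\chi)\asymp\frac1T+\begin{cases}\min\{\chi\tau,\ \tau^{1/(d+1)}\},&k>d,\\[2pt] \min\{\chi\tau,\ 1\},&k\le d-2.\end{cases}$$

In both ranges, the truth is the smaller of the elementary condition-number bound and the bound of Theorem 3. The worst-case order is reached at $\chi=\tau^{-d/(d+1)}$ and $\chi=1/\tau$, respectively. Neither value depends on $T$.

### 3.4 Prespecified Sparse Designs

Sui et al. ask when a sparser collection of groups preserves the benefit of the full penalty. Theorem 1 answers this for designs fixed before the representation is learned. The worst-case normalized variance of $(I_N+4\lambda A_w)^{-1}y$ is
$$V_w(\lambda)=\sup_{\boldsymbol\Sigma}\frac1T\sum_{j\le N}(1+4\lambda\mu_j)^{-2}.$$
Let $\alpha(w)$ be the largest $|m|$ among *packings*, that is, vectors $m\in\{0,\dots,d\}^T$ with $m(I)\le d$ whenever $w_I>0$.

**Corollary 2 (Limits of prespecified sparsity).**

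*(a) Every design satisfies $\inf_{\lambda\ge0}V_w(\lambda)=\alpha(w)/T$.*

*(b) Suppose $w$ is supported on $M\ge1$ groups of size $k>d$. Then $\alpha(w)=d$ if and only if every $d+1$ tasks lie in a common group. Moreover,*
$$\frac{\alpha(w)}T\ge\frac12\min\left\{1,\left(\frac{T}{2M\binom k{d+1}}\right)^{1/d}\right\}.$$

*(c) Let $d=1$, and suppose $\Delta+1$ divides $T$. Among $\Delta$-regular task graphs with unit weights, a disjoint union of cliques minimizes $V_w(\lambda)$ for every $\lambda$.*

For fixed $k>d$, guaranteeing the pooled variance $O(1/T)$ therefore requires order $T^{d+1}$ groups. Even scalar coefficients require order $T^2$ pairs. Part (c) shows that expanders, the usual sparse substitute for a complete graph, do no better in the worst case than disconnected cliques. The proofs of (b) and (c) use the deletion and random-order arguments for Turán's theorem (Alon and Spencer, 2016).

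### 3.5 Extension to Convex Losses

Taking $p=d+1$ in Theorem 2 gives, for $k>d$,
$$\mathcal P_k\ge\frac{\binom{k-1}d}{\binom{T-1}d}\,\mathcal P_T .$$
This is a converse to the comparison between local and all-task costs in Sui et al. (2025, Appendix B). It holds well beyond squared loss. Let $f_t:\mathbb R^d\to[0,\infty)$ be convex. For example, $f_t(a)$ may be the excess logistic or quantile risk of the coefficient $a$ in task $t$. Put $F(I)=\inf_a\sum_{t\in I}f_t(a)$, and let $\bar F_k$ be the average of $F(I)$ over $|I|=k$.

**Theorem 5 (Local-to-global pooling inequality).** *For $d<k\le T$,*
$$\bar F_k\ge\frac{\binom k{d+1}}{\binom T{d+1}}\,F([T]).$$
*The constant is best possible. For $k\le d<T$, no positive constant is valid.*

Helly-type theorems for the maximum of convex functions are classical (see Rockafellar, 1965). Theorem 5 is an averaged version for sums. Its case $k=d+1$ is close in spirit to the use of $d+1$ blocks under $d$ linear constraints by Necoara and Patrascu (2014).

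## 4 Discussion

The guarantee offered by a covariate-overlap penalty is determined by its groups and by $d$, through an explicit combinatorial formula. Pairs guarantee a vanishing risk when the second moments commute. Without such structure, groups of size $d+1$ are necessary and sufficient.

These results have limits. They condition on the representation and do not say which geometries training tends to produce. They are also worst-case statements. At any fixed positive definite geometry, letting $\lambda\to\infty$ in (2) gives complete pooling, although the required $\lambda$ is not uniformly bounded when $k\le d$. Corollary 2 does not apply to groups chosen after seeing the geometry. Finally, Theorem 4 leaves open the dependence on $\chi$ for $k\in\{d-1,d\}$. Theorems 1–3 do cover these two cases.

## Appendix A. Supplementary Results

### A.1 Results Used from the Literature

For an orthogonal projection $K$ of rank $p$ on $\mathbb R^N$, the *determinantal sample* of $K$ is the random $p$-subset $S\subseteq[N]$ with $\Pr(J\subseteq S)=\det K_{JJ}$ for all $J$.

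**Fact 1** (Lyons, 2003, Theorem 6.2, with Strassen's coupling theorem). If $\operatorname{Range}(K)\subseteq\operatorname{Range}(K')$, their determinantal samples can be coupled so that $S\subseteq S'$.

**Fact 2** (Pinsker, 1980; Donoho, Liu and MacGibbon, 1990). Observe $y\sim N(\vartheta,I_N)$, where $\sum_j\mu_j\vartheta_j^2\le T\tau$, and use the loss $T^{-1}\|\widehat\vartheta-\vartheta\|^2$. The linear minimax risk is
$$\Psi(\mu,\tau)=\sup\Big\{\frac1T\sum_j\frac{\xi_j}{1+\xi_j}:\ \xi\ge0,\ \sum_j\mu_j\xi_j\le T\tau\Big\}.\tag{6}$$
For every feasible $\xi$, the minimax risk over all estimators is at least $T^{-1}\sum_j\psi(\xi_j)$. Here $\psi(\xi)$ is the minimax risk for one unit-variance normal mean in $[-\sqrt\xi,\sqrt\xi]$. It satisfies $\psi(\xi)\ge\frac45\,\xi/(1+\xi)$, and $\psi(\xi)\to1$ as $\xi\to\infty$.

Since $\sup_{\xi\ge0}\{\xi/(1+\xi)-a\xi\}=(1-\sqrt a)_+^2$, Lagrange duality also gives
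$$\Psi(\mu,\tau)=\inf_{\eta>0}\Big\{\eta\tau+\frac1T\sum_j(1-\sqrt{\eta\mu_j})_+^2\Big\}.\tag{7}$$

### A.2 Three Lemmas

**Lemma 1 (Determinantal comparison).** *Let $S$ be the determinantal sample of $K$. Let $E$ project onto the coordinates in $J$, and let $\Pi$ be an orthogonal projection of rank at most $d$ with range in $\mathbb R^J$. Then*
$$\operatorname{tr}\{K(E-\Pi)\}\ge\mathbb E(|S\cap J|-d)_+ .$$

**Proof.** Let $1\ge\kappa_1\ge\kappa_2\ge\dots\ge0$ be the eigenvalues of $K_{JJ}$. Ky Fan's maximum principle gives $\operatorname{tr}(K\Pi)\le\sum_{i\le d}\kappa_i$. The left side is therefore at least $\sum_{i>d}\kappa_i$. Next,
$$\mathbb E\,x^{|S\cap J|}=\sum_{J'\subseteq J}(x-1)^{|J'|}\det K_{J'J'}=\prod_i\{1+(x-1)\kappa_i\}.$$
Thus $|S\cap J|$ is distributed as a sum of independent Bernoulli variables $Z_i$ with means $\kappa_i$, a fact recorded by Hough et al. (2006). Finally, $(\sum_iZ_i-d)_+\le\sum_{i>d}Z_i$. Taking expectations proves the claim. ∎

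The next lemma is the classical majorization inequality, in a form that requires only one list to be sorted.

**Lemma 2 (Partial sums).** *Let $0\le x_1\le\dots\le x_L$ and $y_1,\dots,y_L\ge0$. Suppose $D_p=\sum_{j\le p}(x_j-y_j)\ge0$ for all $p$. Let $\phi$ be continuous and convex on $[0,\infty)$. If $D_L=0$ or $\phi$ is nonincreasing, then $\sum_j\phi(x_j)\le\sum_j\phi(y_j)$.*

**Proof.** By replacing $\phi$ with $\phi(\cdot+\delta)$ and letting $\delta\downarrow0$, we may assume that its right derivatives $c_j$ at the points $x_j$ are finite. They are nondecreasing in $j$. Convexity and summation by parts give
$$\sum_j\{\phi(y_j)-\phi(x_j)\}\ge\sum_jc_j(y_j-x_j)=\sum_{p<L}(c_{p+1}-c_p)D_p-c_LD_L\ge0.\qquad∎$$

**Lemma 3 (Separated scales).** *Let $b_1,\dots,b_L\in\mathbb R^d$, with the first $d$ linearly independent. Let $\gamma_j>0$ vary so that $\gamma_{j+1}/\gamma_j\to0$ for each $j$. Then the orthogonal projection onto the column space of the matrix with rows $\gamma_jb_j^\top$ converges to the projection onto the first $d$ coordinates.*

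**Proof.** Multiply the matrix on the right by the inverse of its top $d\times d$ block. This preserves the column space and makes the top block $I_d$. For $j>d\ge i$, the $(j,i)$ entry becomes a constant times $\gamma_j/\gamma_i$, which tends to zero. ∎

## Appendix B. Proofs for Section 3

### B.1 Spectral Results

**Proof of Theorem 1.** *Upper bounds.* Fix a geometry and any orthonormal basis $v_1,\dots,v_N$ of $\mathbb R^N$. Put $K_p=\sum_{j\le p}v_jv_j^\top$, and let $S_p$ be its determinantal sample. By Fact 1, consecutive samples can be coupled by inclusion. Composing these couplings as a Markov chain gives
$$S_1\subset S_2\subset\dots\subset S_N=[N],\qquad|S_p|=p .$$
Let $t_p$ be the task that owns the coordinate added at step $p$. This defines a random ordering $\omega$.

Apply Lemma 1 to each group $I$, with $J$ the set of coordinates that $I$ owns. Summing with weights $w_I$ and using (3), we obtain
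$$\sum_{j\le p}v_j^\top A_wv_j=\operatorname{tr}(K_pA_w)\ge\mathbb E\sum_{j\le p}\nu_j(\omega)\qquad(p\in[N]).\tag{8}$$
By (1) and (3), equality holds at $p=N$.

Now take the $v_j$ to be eigenvectors of $A_w$, in increasing order of eigenvalue. Then (8) and (3) give $\sum_{j\le p}\mu_j\ge\min_{|m|=p}G(m)$. Lemma 2 and Jensen's inequality give
$$\sum_j\phi(\mu_j)\le\sum_j\phi\{\mathbb E\,\nu_j(\omega)\}\le\mathbb E\sum_j\phi(\nu_j(\omega))\le\max_\omega\sum_j\phi(\nu_j(\omega)).$$
For (c), take $v_1,\dots,v_{N-d}$ to be the ordered eigenvectors of the compression, and extend them to an orthonormal basis. The same argument applies, using the nonincreasing case of Lemma 2 with $L=N-d$.

*Sharpness.* Fix $\omega$, and label the coordinates so that task $t_j$ owns coordinate $j$. Choose $b_1,\dots,b_N\in\mathbb R^d$ such that any $d$ of them are linearly independent. For each task $t$, let $(b_j^*)_{t_j=t}$ be the basis dual to $(b_j)_{t_j=t}$. We also require $b^*_{N-d+1},\dots,b^*_N$ to be linearly independent. Passing to dual bases is a homeomorphism of $GL_d(\mathbb R)^T$. Both requirements therefore define open dense sets and can be met together.

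Let $B_t$ have the rows $\epsilon^jb_j^\top$ with $t_j=t$, and let $\epsilon\downarrow0$. By Lemma 3, $\Pi_I$ converges to the projection onto the first $d$ coordinates owned by $I$. Hence
$$A_w\to\operatorname{diag}\{\nu_1(\omega),\dots,\nu_N(\omega)\}.$$
Moreover, $\sum_t\beta_t=\sum_j\epsilon^{-j}\theta_jb_j^*$. The centered subspace is thus the orthogonal complement of the column space of the matrix with rows $\epsilon^{-j}b_j^{*\top}$. Apply Lemma 3 to these rows in reverse order. It shows that the centered subspace converges to the span of the first $N-d$ coordinates. This proves (d).

Continuity now gives equality in (b) and (c). For (a), use an ordering whose first $p$ entries have the counts of a minimizer of $G$. ∎

**Proof of Theorem 2.** For the complete design, $G$ extends to a symmetric convex function on $\mathbb R^T$. Suppose $m_s\ge m_t+2$. Moving one unit from $s$ to $t$ gives a point on the segment between $m$ and its transposition, so it does not increase $G$. Among vectors with $|m|=p$, the minimum is therefore attained when the entries differ by at most one. Every prefix of the cyclic ordering has such counts.

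Position $\ell T+i+1$ of this ordering is occupied by task $i+1$. A group $I$ containing that task has $\ell k+|I\cap[i]|$ earlier entries. For a uniformly chosen such group, $|I\cap[i]|$ has the law of $H_i$. This proves that the cyclic ordering yields (4).

Theorem 1(a), (3) and (1) give the partial-sum statement. Interlacing gives $\mu_j^\circ\ge\mu_j$, so the same inequalities hold for $\mu^\circ$ when $p\le N-d$. Lemma 2 and Theorem 1(d) finish the proof. ∎

**Proof of Corollary 1.** The Laplacian of Sui et al. has quadratic form $2\sum_{t<s}\mathcal C_{\{t,s\}}=2(T-1)\theta^\top A_2\theta$. Their generalized eigenvalues are therefore $2(T-1)\mu_j^\circ$, and their multiplier is $2\lambda/(T-1)$. Thus
$$V(\lambda;\boldsymbol\Sigma)=\frac{\sigma^2}{nT}\sum_{j\le N-d}(1+4\lambda\mu_j^\circ)^{-2}.$$
Apply Theorems 1(c) and 2 with $\phi(x)=(1+4\lambda x)^{-2}$. For even $d$, the first $N-d$ entries of $\nu^\star$ are $Td/2$ zeros and $(T-2)d/2$ ones. For $d=1$, we obtain a Riemann sum for $\int_0^1(1+4\lambda u)^{-2}du=(1+4\lambda)^{-1}$. ∎

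### B.2 Minimax Results

**Proof of Theorem 3.** Rescale $y$ by $\sqrt n/\sigma$ and rotate it to the eigenbasis of $A_k$. This gives the problem in Fact 2.

*The linear formula and the factor $4/5$.* The function $x\mapsto(1-\sqrt{\eta x})_+^2$ is the square of a nonnegative convex function, so it is convex. Theorem 2 and (7) give $\Psi(\mu,\tau)\le\Psi(\nu^\star,\tau)$ for every geometry.

Conversely, let $\xi$ be feasible in (6) for $\nu^\star$, and let $0<\delta<1$. By Theorem 1(d), $(1-\delta)\xi$ is feasible for the spectrum of some geometry. Letting $\delta\downarrow0$ and maximizing over $\xi$ shows that $R_k^{\rm lin}(\tau)=\Psi(\nu^\star,\tau)$.

The same geometries give $R_k(\tau)\ge T^{-1}\sum_j\psi\{(1-\delta)\xi_j\}$. The first $qT$ entries of $\nu^\star$ vanish, so we may send these $\xi_j$ to infinity. Bounding the other terms by Fact 2 yields $R_k(\tau)\ge q+\frac45\{\Psi(\nu^\star,\tau)-q\}$.

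*The rate.* Let $\tau\le1$. Suppose first that $r=0$, so that $\nu^\star$ consists of $qT$ zeros followed by ones. Taking $\eta=1$ in (7) gives $\Psi\le q+\tau$. In (6), send $\xi_j\to\infty$ on the zeros and take $\xi_j=\tau$ on the next $T$ entries. This gives $\Psi\ge q+\tau/2$.

Now let $r\ge1$, and put $h_i=\Pr(H_i\ge r)$ and $u=\tau^{1/(r+1)}$. Any $r$ specified draws are all marked with probability $\binom ir/\binom{T-1}r$. Hence $h_i=0$ for $i<r$, and a union bound gives
$$\Big(\frac{i-r+1}T\Big)^r\le h_i\le\binom{k-1}r\Big(\frac i{T-1}\Big)^r\qquad(i\ge r).\tag{9}$$
Take $\eta=u^{-r}\ge1$ in (7). By (9), at most $qT+r+Tu$ entries of $\nu^\star$ are smaller than $1/\eta$. Since $\eta\tau=u$, we obtain $\Psi\le q+r/T+2u$.

For the lower bound, the $qT+r$ zeros give $\Psi\ge q+r/T$. Next put $c=\{e\binom{k-1}r\}^{-1}$. Because $r\le T-1$, we have $\{T/(T-1)\}^r\le e$, so (9) gives $c\,h_i\le u^r$ for $i<Tu$. Assign $\xi=c$ to the entries $h_0,\dots,h_{\lceil Tu\rceil-1}$. As $h_0=0$, they use at most $Tu\cdot u^r=T\tau$ of the budget in (6). Thus $\Psi\ge q+uc/(1+c)$. Averaging the two lower bounds proves (5).

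*The estimator.* Let $k>d$, so that $q=0$ and $r=d$. Put $\gamma=4\lambda=u^{-d}$. Since $\{\gamma x/(1+\gamma x)\}^2\le\gamma x/4$, the normalized squared bias is at most $\gamma\tau/4=u/4$. By Theorem 2 and (9), the normalized variance is at most
$$\frac dT+\int_0^\infty\frac{dx}{(1+\gamma x^d)^2}+\frac{d-1}{\gamma^2}\le\frac dT+2u+(d-1)u .$$
Adding the two bounds completes the proof. ∎

**Proof of Theorem 4.** Constants $C$ depend only on $k$ and $d$.

*Upper bounds.* Let $\bar\beta$ be the mean of the $\beta_t$. Since $\Sigma_t\succeq\Sigma$, the cost $\mathcal C_I$ is at least $k^{-1}$ times the sum of $\|\beta_t-\beta_s\|_\Sigma^2$ over the pairs in $I$. Averaging over $I$ gives
$$\mathcal P_k(\beta)\ge\frac{k-1}{k(T-1)}\sum_t\|\beta_t-\bar\beta\|_\Sigma^2\ge\frac{\mathcal C_{[T]}(\beta)}{2\chi T}.$$
Thus $\mu_{d+1}\ge1/(2\chi)$, and $\eta=2\chi$ in (7) gives $\Psi\le d/T+2\chi\tau$. Combine this with (5) when $k>d$, and with $\Psi\le d$ otherwise.

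*Lower bounds.* Fact 2 gives $R_k(\tau;\boldsymbol\Sigma)\ge\frac45\Psi(\mu,\tau)$. Equal coefficients lie in the kernel of $A_k$, so $\Psi\ge d/T$ for every geometry.

Put $\epsilon=1/\chi$, fix $u\in(0,1]$, and let $L=\lceil uT\rceil$. Draw $\zeta_1,\dots,\zeta_L$ independently and uniformly from the unit sphere of $\mathbb R^d$. Set
$$\Sigma_t=\epsilon I_d+(1-\epsilon)\zeta_t\zeta_t^\top\quad(t\le L),\qquad\Sigma_t=\epsilon I_d\quad(t>L).$$
This geometry is admissible with $\Sigma=\epsilon I_d$. For $t\le L$, let $\beta^{(t)}$ have block $t$ equal to $\zeta_t$ and all other blocks zero. The corresponding vectors $\theta^{(t)}$ are orthonormal. Moreover, $\theta^{(t)\top}A_k\theta^{(t)}$ is the average of $\mathcal C_I(\beta^{(t)})$ over the $k$-element groups $I\ni t$.

Suppose $I$ contains $j$ other tasks from $[L]$. Let $\rho$ be the distance from $\zeta_t$ to the span of their vectors. Choosing $a=0$ gives $\mathcal C_I(\beta^{(t)})\le1$. If $j<d$, then almost surely there is a vector $a$ orthogonal to that span with $\zeta_t^\top a=1$ and $\|a\|=1/\rho$. It satisfies $\|\zeta_t-a\|\le1/\rho$. Consequently,
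$$\mathcal C_I(\beta^{(t)})\le\min\{1,k\epsilon/\rho^2\}.$$
Here $\rho=1$ if $j=0$, and $\rho^2\sim\operatorname{Beta}\{(d-j)/2,\,j/2\}$ if $1\le j<d$.

If $k\le d-2$, take $u=1$. Then $j\le d-3$, so $\mathbb E\rho^{-2}=(d-2)/(d-j-2)\le d$. The expected cost is at most $\bar s=C\epsilon$.

If $k>d$, consider $1\le j<d$, which forces $d\ge2$. The beta law gives $\Pr(\rho^2\le x)\le Cx^{1-j/d}$ for all $x>0$, because $(d-j)/2\ge1-j/d$. Therefore
$$\mathbb E\min\{1,k\epsilon/\rho^2\}=\int_0^1\Pr(\rho^2<k\epsilon/x)\,dx\le C\epsilon^{1-j/d}.$$
A uniformly chosen group containing $t$ has at least $j$ other tasks from $[L]$ with probability at most $\binom{k-1}j(2u)^j$. The expected average cost is thus at most
$$C\sum_{j=0}^du^j\epsilon^{1-j/d}\le C(\epsilon+u^d)=:\bar s .$$

In either case, some realization has $\sum_{t\le L}\theta^{(t)\top}A_k\theta^{(t)}\le L\bar s$. Ky Fan's principle then gives $\sum_{j\le L}\mu_j\le L\bar s$. Taking $\xi_j=\min\{1,T\tau/(L\bar s)\}$ for $j\le L$ in (6) yields
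$$\Psi\ge\tfrac12\min\{u,\tau/\bar s\}.$$
This proves the claim for $k\le d-2$. For $k>d$, choose $u=\min\{\chi\tau,\tau^{1/(d+1)}\}$. Then $u(\epsilon+u^d)\le2\tau$, so $\Psi\ge u/C$. ∎

### B.3 Sparse Designs and Convex Losses

**Proof of Corollary 2.** (a) By Theorem 1(b), $TV_w(\lambda)$ decreases to the largest number of zeros in any list $\nu(\omega)$. If $\nu_j(\omega)=0$, then position $j$ is among the first $d$ entries of every positively weighted group containing $t_j$. The task counts of the zero positions therefore form a packing. Conversely, placing a packing $m$ at the start of an ordering gives at least $|m|$ zeros.

(b) We always have $\alpha(w)\ge d$. A set of $d+1$ tasks contained in no group is a packing. If there is no such set, every $m$ with $|m|=d+1$ is supported inside a group and is not a packing. This proves the equivalence.

For the inequality, retain each task independently with probability $\pi$. Then delete one task from every retained $(d+1)$-subset of a group. The result is a packing of expected size at least $\pi T-M\binom k{d+1}\pi^{d+1}$. Taking $\pi$ to be the minimum in the statement makes this at least $\pi T/2$.

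(c) Here $\nu_j(\omega)$ is the number of neighbors of $t_j$ that precede it. Under a uniformly random ordering, this number is uniform on $\{0,\dots,\Delta\}$ for each task. Theorem 1(b) therefore gives
$$V_w(\lambda)\ge\frac1{\Delta+1}\sum_{i=0}^\Delta(1+4\lambda i)^{-2}.$$
For disjoint cliques, every ordering gives exactly this value. ∎

**Proof of Theorem 5.** Let $J\subseteq[T]$ have size $L\ge d+2$, and let $\delta>0$. For each $t\in J$, choose $a_t$ with
$$\sum_{s\in J\setminus\{t\}}f_s(a_t)\le F(J\setminus\{t\})+\delta .$$
For $s\in J$, define the convex set
$$Q_s=\Big\{\sum_{t\in J\setminus\{s\}}\pi_ta_t:\ 0\le\pi_t\le\frac1{L-d-1},\ \sum_t\pi_t=1\Big\}.$$
If $U\subset J$ has $d+1$ elements, the mean of $(a_t)_{t\in J\setminus U}$ lies in $Q_s$ for every $s\in U$. By Helly's theorem, all the sets $Q_s$ have a common point $a$. Convexity and nonnegativity give
$$f_s(a)\le\frac1{L-d-1}\sum_{t\in J\setminus\{s\}}f_s(a_t)\qquad(s\in J).$$
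Summing over $s$ and letting $\delta\downarrow0$, we obtain
$$(L-d-1)F(J)\le\sum_{t\in J}F(J\setminus\{t\}).$$
Averaging over $J$ gives $(L-d-1)\bar F_L\le L\bar F_{L-1}$. Thus $\bar F_L/\binom L{d+1}$ is nonincreasing for $L\ge d+1$, which proves the inequality.

For sharpness, write $a^{(t)}$ for coordinate $t$ of $a$. Take $f_t(a)=(a^{(t)})^2$ for $t\le d$, take $f_{d+1}(a)=(1-\sum_{t\le d}a^{(t)})^2$, and let the other functions vanish. Then $F(I)=1/(d+1)$ if $[d+1]\subseteq I$, and $F(I)=0$ otherwise. This gives equality for $k>d$, and $\bar F_k=0<F([T])$ for $k\le d$. ∎
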